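# Direct and inverse approximation theorems for random Fourier features

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well a given function can be approximated by $N$ independent random Fourier features, dense or ANOVA-truncated, drawn from arbitrary bounded densities. The answer is governed by a maximal function of Hardy–Littlewood type. The best approximation error is bounded from above and from below by the $L_2$-norm of the Fourier transform over the frequencies where $N$ times the maximal function of the feature density is small. The two thresholds differ by logarithmic factors, and the remainder decays like any prescribed power of $N$. The lower bound needs no restriction on the coefficients.

The dimension is fixed and the inputs may be dependent. Their density is either bounded, compactly supported and bounded below on a cube, or it lies between two Gaussians. The lower bound concerns functions whose terms are supported in the interior of such a cube. For these functions we obtain the exact convergence exponent, its dependence on the ANOVA index set, and, for dense features, a nearly optimal feature density.

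## 1 Introduction

Random Fourier features [18] turn the approximation of a multivariate function into a linear problem. One draws a set $\Omega$ of frequencies from a density $\rho$ and fits the coefficients of
$$f^\#(x)=\sum_{\omega\in\Omega}a_\omega\, \mathrm e^{\mathrm i\langle\omega,x\rangle}.$$
For functions with few variable interactions, the methods in [10, 21, 22] use frequencies with only $q$ non-zero entries. Potts and Weidensager [17] go further. Their ANOVA-boosting first selects a family $U$ of subsets of the variables and then draws frequencies supported on the sets $u\in U$.

Whichever algorithm computes the coefficients, its error is at least the distance of $f$ from the span of the features. One would therefore like to know how this distance depends on $f$, $\rho$ and $U$. The analysis in [10, 17, 19] uses Monte Carlo integration and gives the rate $N^{-1/2}$ when a norm of the type $\sup|\hat f|/\rho$ is finite. This condition is only sufficient. For Gaussian $\rho$ it excludes all functions of finite smoothness. Moreover, an upper bound cannot show that one density or index set is worse than another.

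We answer the question by a two-sided estimate for individual functions. Consider the simplest case of $N$ dense features and inputs in a cube, and put
$$\mathcal M\rho(\xi)=\sup_{r\ge1}\ r^{-d}\int_{\xi+[-r,r]^d}\rho(\omega)\,\mathrm d\omega .$$
For $f$ supported in the interior of the cube, our result reads
$$\operatorname{dist}\big(f,\operatorname{span}\{\mathrm e^{\mathrm i\langle\omega,\cdot\rangle}:\omega\in\Omega\}\big)^2\ \approx\ \int_{\{N\mathcal M\rho\,\lesssim\,1\}}|\hat f(\xi)|^2\,\mathrm d\xi ,\tag{1.1}$$
up to constants, logarithmic factors in the threshold and a remainder of arbitrary polynomial order.

The reason is that a frequency cube of radius $r$ carries about $r^d$ degrees of freedom. If it contains sufficiently many more random frequencies than that, they reproduce every plane wave of the cube, even when they occupy only a small part of it. If every cube around $\xi$ contains sufficiently fewer, then with high probability the whole span is almost orthogonal to the wave packet with frequency $\xi$.

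Section 2 contains the precise form of (1.1), Theorem 2.4. The upper bound is proved in Section 3 and the lower bound in Section 4. Section 5 derives convergence rates and compares index sets and densities. Three known inequalities are stated in the appendix.

### Main contributions

The following results hold for fixed dimension, bounded feature densities and inputs as in Assumption 2.1. They concern the best approximation error, not the additional error caused by finitely many data.

- We prove (1.1) for ANOVA-truncated features with any index set, and with any size of penalty on the coefficients, including none. The lower bound is for functions with localized terms (Definition 2.2).
- For such functions we characterize the convergence exponent by a weighted norm. Its weight is a power of the maximal function of $\rho$.
- For Gaussian features, a term $f_v$ of Sobolev smoothness $s$ is approximated with exponent $s/q_U(v)$ for bounded inputs and $s/(2q_U(v))$ for Gaussian inputs. Here $q_U(v)$ is the size of the smallest set in $U$ containing $v$. This gives the exact gain of a correct index set over $q$-sparse features, and shows that deleting the non-maximal sets can lower the exponent.
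- For dense features we find, for each localized function, a density which is optimal up to logarithmic factors in $N$ among all densities bounded by $N$.

### Related work

- Bach [2] and Rudi and Rosasco [20] prove upper bounds in terms of the kernel integral operator and improve them by leverage score sampling. Avron et al. [1] show that plain sampling is suboptimal for the spectral approximation of Gaussian kernel matrices.
- Ming and Yu prove Sobolev and spectral rates for random Fourier features in one dimension [15]. In [16] they treat several dimensions, using among other things frequency measures adapted to the regularity of the target. Fu and Wang [9] obtain optimal Sobolev rates for random sigmoidal networks. The idea that clustered weights imitate polynomials appears already in [14]. These works are the closest to our upper bound.
- The lower bounds in [3, 11, 23] rest on dimension counting, in [11, 23] combined with symmetry. The inverse theorem in [8] assumes bounded coefficients. We know of no earlier two-sided estimate for individual functions and general feature densities.
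- The comparison of a number of frequencies with a volume recalls Landau's density theorem [13] and the random sampling of band-limited functions [4]. Our upper bound uses propagation of smallness as in [12]. Our lower bound combines annihilating filters, as in Prony's method, with a leave-one-out argument familiar from random matrix theory. The windows (4.4) are modelled on the ANOVA terms of a plane wave in [17, Section 2].

### Definitions and Notation

For $v\subseteq[d]=\{1,\dots,d\}$ we identify $\mathbb R^v$ with the corresponding coordinate subspace of $\mathbb R^d$. We write $|x|=\max_i|x_i|$ for vectors, $|v|$ for a cardinality, $|E|$ for Lebesgue measure and $|\nu|$ for the variation of a measure. The closed cube with centre $\xi$ and radius $r$ is $B(\xi,r)$, taken in the space given by the context. Degrees of polynomials are total degrees.

We put $e_\omega(x)=\mathrm e^{\mathrm i\langle\omega,x\rangle}$ and $\hat f(\omega)=\int f e_{-\omega}\,\mathrm dx$. A density and its measure are denoted by the same letter. The norm and inner product of $L_2(\mathbb R^d,\mu)$ are $\|\cdot\|_\mu$ and $\langle\cdot,\cdot\rangle_\mu$. The space $H^s_{\rm mix}(\mathbb R^v)$ has the squared norm $\int|\hat f(\xi)|^2\prod_{i\in v}(1+\xi_i^2)^s\,\mathrm d\xi$.

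## 2 Random Fourier features and the maximal function

Fix two radii $0<R_0<R_1$.

**Assumption 2.1.** The input density $\mu$ satisfies one of two conditions, which we distinguish by a parameter $\beta$.

- $\beta=1$: the density $\mu$ is bounded, compactly supported, and bounded below by a positive constant on $B(0,R_1)$.
- $\beta=2$: there are $c,C,A>0$ with $c\,\mathrm e^{-2A\|x\|_2^2}\le\mu(x)\le C\mathrm e^{-c\|x\|_2^2}$ for all $x$.

No product structure is required. The second case contains all non-degenerate Gaussian densities, and there $R_0$ is arbitrary.

Let $U$ be a non-empty family of non-empty subsets of $[d]$ and $q=\max_{u\in U}|u|$. For each $u\in U$, let $\Omega_u$ consist of $n_u\ge1$ points drawn from a bounded density $\rho_u$ on $\mathbb R^u$. All points are independent. These are the ANOVA-truncated features of [17]. The choice $U=\{[d]\}$ gives dense features, and $U=\{u:|u|=q\}$ gives $q$-sparse features. We always add the constant feature and put
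$$\Omega=\{0\}\cup\bigcup_{u\in U}\Omega_u,\qquad N=\sum_{u\in U}n_u,\qquad \Lambda=\log\Big(N\big(2+\max_{u\in U}\|\rho_u\|_\infty\big)\Big).$$
For $b\in[1,\infty]$ the penalized approximation error is
$$\mathcal E_b(f)=\inf_{a\in\mathbb C^\Omega}\Big(\Big\|f-\sum_{\omega\in\Omega}a_\omega e_\omega\Big\|_\mu+\mathrm e^{-b}\|a\|_1\Big).$$
In particular, $\mathcal E_\infty(f)$ is the distance of $f$ from the span of the features.

**Definition 2.2.** Let $\mathcal F$ be the space of sums
$$f(x)=\sum_{v\subseteq[d]}f_v(x_v),\qquad f_\varnothing\in\mathbb C,\quad f_v\in L_2(\mathbb R^v),$$
with $\|f\|_{\mathcal F}^2=|f_\varnothing|^2+\sum_{v\ne\varnothing}\|f_v\|_{L_2}^2$. We call $f$ *localized* if every $f_v$ with $v\neq\varnothing$ vanishes outside $[-R_0,R_0]^v$.

The $f_v$ are the parts of $f$ with spectrum on the coordinate subspaces, as in [17, Section 3.1]. They do not depend on $\mu$. Since all marginals of $\mu$ are bounded, $\|f\|_\mu\le C\|f\|_{\mathcal F}$.

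**Definition 2.3.** For $b\in[1,\infty]$ the *maximal function* of $\rho_u$ is
$$\mathcal M_b\rho_u(\xi)=\sup_{r\ge 1,\ r^\beta\le b}\ \frac{\rho_u(B(\xi,r))}{r^{\beta|u|}},\qquad \xi\in\mathbb R^u .$$
For $v\neq\varnothing$ and $\xi\in\mathbb R^v$ let
$$D_{v,b}(\xi)=\max_{u\in U,\ u\supseteq v}\ n_u\,\mathcal M_b\rho_u(\xi),$$
with $D_{v,b}=0$ if no set in $U$ contains $v$. The *spectral tail* of $f\in\mathcal F$ at level $\lambda$ is
$$\operatorname{tail}_b(f,\lambda)=\Big(\sum_{v\ne\varnothing}\int_{\{\xi\in\mathbb R^v:\ D_{v,b}(\xi)\le\lambda\}}|\hat f_v(\xi)|^2\,\mathrm d\xi\Big)^{1/2}.$$

**Theorem 2.4.** *Let Assumption 2.1 hold and let $K\ge1$. There are constants $C,N_0$, depending only on $d,\mu,R_0,R_1,K$, such that the following holds for $N\ge N_0$.*

*(i) (Direct theorem.) With probability at least $1-N^{-K}$, simultaneously for all $f\in\mathcal F$ and all $b\in[1,\infty]$,*
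$$\mathcal E_{b\Lambda^3}(f)\le C\big(\operatorname{tail}_b(f,\Lambda^{3q})+N^{-K}\|f\|_{\mathcal F}\big).$$

*(ii) (Inverse theorem.) For each localized $f\in\mathcal F$ and each $b\in[1,\infty]$, with probability at least $1-C/\Lambda$,*
$$\operatorname{tail}_{b\Lambda^6}(f,\Lambda^{-7q})\le C\big(\mathcal E_b(f)+N^{-K}\|f\|_{\mathcal F}\big).$$

For $b=\infty$ the theorem encloses the distance from the span between two values of the same tail. The constants do not depend on the feature densities, which may therefore be adapted to $N$ and $f$. Some localization in (ii) is unavoidable, because the error does not see $f$ outside the support of $\mu$. Remark 4.4 gives a version for arbitrary $f\in L_2(\mathbb R^d,\mu)$.

**Example 2.5.** Let $d=2$, $\beta=1$ and $\rho(\omega)\asymp\prod_i(1+|\omega_i|)^{-2t}$ with $t>1/2$. For $|\xi_1|\ge|\xi_2|\ge1$, distinguishing the radii below $|\xi_2|/2$, above $|\xi_1|/2$ and in between gives
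$$\mathcal M_\infty\rho(\xi)\asymp\max\{|\xi_1|^{-2t}|\xi_2|^{-1},\ |\xi_1|^{-2}\}.$$
Let $t<1$ and $1\ll|\xi_2|\ll|\xi_1|^{2-2t}$. Then the decisive radius is $r\asymp|\xi_2|$, so neither the features next to $\xi$ nor the bulk at the origin determine the error. All scales in Definition 2.3 can matter.

In Sections 3 and 4, the constants $c,C,C_1,\dots$ are positive and depend only on $d,\mu,R_0,R_1,K$. We assume throughout that $N$, and hence $\Lambda$, is sufficiently large.

## 3 The direct theorem

We pass to a dual problem for entire functions. For $\|h\|_\mu\le1$ let
$$F_h(z)=\int\mathrm e^{\mathrm i\sum_j z_jx_j}\,\overline{h(x)}\,\mu(x)\,\mathrm dx,\qquad z\in\mathbb C^d .$$

**Lemma 3.1.** *The function $F_h$ is entire. For $v\neq\varnothing$ and $f_v\in L_2(\mathbb R^v)$,*
$$|F_h(z)|\le\mathrm e^{C(1+|\operatorname{Im}z|)^\beta},\qquad\|F_h\|_{L_2(\mathbb R^v)}\le C,\qquad\langle f_v,h\rangle_\mu=(2\pi)^{-|v|}\int_{\mathbb R^v}\hat f_vF_h\,\mathrm d\xi .\tag{3.1}$$
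*For every $f\in L_2(\mathbb R^d,\mu)$ and $b\in[1,\infty]$ there is an $h$ with $\|h\|_\mu\le1$, $\langle f,h\rangle_\mu=\mathcal E_b(f)$ and $|F_h|\le\mathrm e^{-b}$ on $\Omega$.*

*Proof.* Analyticity and the first bound follow from the Cauchy–Schwarz inequality and the decay of $\mu$. Put $H(x_v)=\int\bar h\mu\,\mathrm dx_{[d]\setminus v}$. The Cauchy–Schwarz inequality bounds $\|H\|_{L_2}^2$ by the supremum of the marginal density of $x_v$. Since $F_h(\xi)=\hat H(-\xi)$ on $\mathbb R^v$, Plancherel's theorem gives the other two claims in (3.1).

Finally, $\mathcal E_b$ is a seminorm with $\mathcal E_b\le\|\cdot\|_\mu$ and $\mathcal E_b(e_\omega)\le\mathrm e^{-b}$ for $\omega\in\Omega$. By the Hahn–Banach theorem there is a linear functional which is bounded by $\mathcal E_b$ and equals $\mathcal E_b(f)$ at $f$. Its Riesz representative is the required $h$. ∎

The next lemma says that a polynomial which is small at the random frequencies is small on a large set.

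**Lemma 3.2.** *There is a constant $C_1$ with the following property. Let $B\subset\mathbb R^u$ be a cube, $L\in\mathbb N$, and $\lambda=n_u\rho_u(B)\ge C_1L^{|u|}$. With probability at least $1-2\mathrm e^{-\lambda/20}$, the set $\Omega_u\cap B$ is non-empty and every complex polynomial $P$ of degree at most $L$ satisfies*
$$\rho_u\Big(\Big\{\omega\in B:\ |P(\omega)|\le\max_{\Omega_u\cap B}|P|\Big\}\Big)\ge\tfrac12\rho_u(B).$$

*Proof.* By Chernoff's bound, $B$ contains at least $\lambda/2$ points of $\Omega_u$, except with probability $\mathrm e^{-\lambda/8}$. Given their number, these points are independent with law $\rho_u|_B/\rho_u(B)$. The set $\{|P|^2>\max_{\Omega_u\cap B}|P|^2\}$ contains none of them. It is the positivity set of a real polynomial of degree at most $2L$, and these polynomials form a space of dimension at most $(2L+1)^{|u|}$. The claim follows from Theorem A.1. ∎

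**Proposition 3.3.** *The sets $G_{v,b}=\{\xi\in\mathbb R^v:D_{v,b}(\xi)>\Lambda^{3q}\}$ have measure at most $CN^3$. With probability at least $1-N^{-K}$, the following holds for all $b$, all $v\ne\varnothing$ and all $h$ with $\|h\|_\mu\le1$:*
$$|F_h|\le\mathrm e^{-b\Lambda^3}\ \text{on }\Omega\quad\Longrightarrow\quad|F_h|\le N^{-K-2}\ \text{on }G_{v,b}.$$

*Proof.* Call a cube $B(\zeta,r)\subset\mathbb R^u$ with $u\in U$, $\zeta\in\mathbb Z^u$ and $r\in\mathbb N$ *heavy* if
$$n_u\rho_u(B(\zeta,r))\ge9^{-q}\Lambda^{3q}r^{\beta|u|}.$$
Every cube of radius $r'\ge1$ lies in a cube with integer centre and integer radius at most $3r'$. Hence every $\xi\in G_{v,b}$ lies in a heavy cube with $u\supseteq v$ and $r^\beta\le9b$.

A heavy cube has $r^{|u|}\le N$. For fixed $u$ and $r$ we have $\sum_\zeta\rho_u(B(\zeta,r))\le(2r+1)^{|u|}$, so at most $3^qN$ of these cubes are heavy. Thus there are at most $CN^2$ heavy cubes. Each meets $\mathbb R^v$ in a set of measure at most $2^qN$, which proves the first claim.

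Apply Lemma 3.2 to every heavy cube with
$$L=\lceil C_2r^\beta\Lambda^2\rceil,$$
where $C_2$ is a large constant fixed below. The hypothesis of the lemma holds for large $\Lambda$. The total probability of failure is at most $CN^2\mathrm e^{-c\Lambda^3}\le N^{-K}$. We work outside this event.

Let $F=F_h$ satisfy the premise, let $\xi\in G_{v,b}$, and let $B=B(\zeta,r)\subset\mathbb R^u$ be a heavy cube containing $\xi$ with $r^\beta\le9b$. Then $L\le b\Lambda^3$, so $|F|\le\mathrm e^{-L}$ on $\Omega_u$.

By (3.1), $|F(z)|\le\mathrm e^{Cr^\beta}$ for $z\in\mathbb C^u$ with $|z-\zeta|\le\mathrm e^2r$. By Cauchy's estimate on complex lines through $\zeta$, the homogeneous Taylor term of degree $j$ is at most $\mathrm e^{Cr^\beta-2j}$ on $B$. The Taylor polynomial $P$ of degree $L$ therefore satisfies $|F-P|\le\mathrm e^{-L}$ on $B$. Lemma 3.2 yields a set $E\subset B$ with
$$|F|\le3\mathrm e^{-L}\ \text{on }E,\qquad |E|\ge\frac{\rho_u(B)}{2\|\rho_u\|_\infty}\ge\frac{r^{|u|}}{2N\|\rho_u\|_\infty}\ge c\,\mathrm e^{-\Lambda}|B| .$$

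Using polar coordinates centred at $\xi$, we find $\zeta'\in\partial B$ such that $I=\{t\in[0,1]:\xi+t(\zeta'-\xi)\in E\}$ has length at least $|E|/(|u||B|)\ge c\,\mathrm e^{-\Lambda}$.

Suppose that $|F(\xi)|>\mathrm e^{-H}$ with $H=(K+2)\Lambda$. The entire function $\Phi(z)=\mathrm e^HF(\xi+z(\zeta'-\xi))$ has $|\Phi(0)|>1$, and $|\Phi(z)|\le\mathrm e^{H+Cr^\beta}$ for $|z|\le4$. Theorem A.3 gives
$$1\le(C\mathrm e^\Lambda)^{C(H+r^\beta)}\cdot3\mathrm e^{H-L}\le\exp(Cr^\beta\Lambda^2-L),$$
where $C$ does not depend on $C_2$. For $C_2>C$ this is a contradiction. Hence $|F(\xi)|\le\mathrm e^{-H}\le N^{-K-2}$. ∎

*Proof of Theorem 2.4 (i).* Work on the event of Proposition 3.3, and choose $h$ by Lemma 3.1 for the seminorm $\mathcal E_{b\Lambda^3}$. Since $0\in\Omega$, we have $|\langle f_\varnothing,h\rangle_\mu|\le\mathrm e^{-\Lambda^3}|f_\varnothing|$. For $v\ne\varnothing$ we split the integral in (3.1) along $G_{v,b}$ and obtain
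$$|\langle f_v,h\rangle_\mu|\le C\|\hat f_v\|_{L_2(\mathbb R^v\setminus G_{v,b})}+CN^{3/2}N^{-K-2}\|f_v\|_{L_2}.$$
Summation over $v$ gives the assertion. ∎

## 4 The inverse theorem

For a frequency $\xi$ with small maximal function, we construct an average of short translations which preserves $e_\xi$ and annihilates the relevant features. Iterating it shows that the span is almost orthogonal to a wave packet at $\xi$.

### 4.1 Annihilating filters

A *filter* is a compactly supported complex measure $\nu$ on $\mathbb R^d$. Its *symbol* is $\check\nu(\omega)=\int e_\omega\,\mathrm d\nu$. We say that $\nu$ has *cost at most* $\tau$ if
$$\int\mathrm e^{\langle\theta,y\rangle}\,\mathrm d|\nu|(y)\le\exp\big(\tau(1+|\theta|^\beta)\big)\qquad\text{for all }\theta\in\mathbb R^d .$$
Under convolution, symbols multiply and costs add. We will use the elementary inequalities
$$\frac{\sinh x}{x}\le\cosh x\le\mathrm e^{|x|^\beta}.\tag{4.1}$$

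We first remove the frequencies in one dyadic shell.

**Lemma 4.1.** *Let $u\in U$, $\xi\in\mathbb R^u$ and $r\ge2$. Let $n$ be the number of points of $\Omega_u$ in the shell $S=B(\xi,r)\setminus B(\xi,r/2)\subset\mathbb R^u$. With probability at least $1-\mathrm e^{-\Lambda}/r$, there is a filter $\nu$ with $\check\nu(\xi)=1$, $\check\nu=0$ on $\Omega_u\cap S$, and cost at most*
$$C\,n^{1/|u|}\,r^{-\beta}(\Lambda+\log r).$$

*Proof.* If $n=0$, we take the Dirac measure at the origin. Write $\Omega_u=\{\omega_1,\dots,\omega_{n_u}\}$. The map
$$z(\omega)=\big(\sin((\omega_i-\xi_i)/r)\big)_{i\in u}$$
sends $B(\xi,r)$ bijectively onto $Z=[-\sin1,\sin1]^u$, with Jacobian at least $(r^{-1}\cos1)^{|u|}$.

*Step 1: Lagrange functions.* For each $k\le n_u$ let
$$n^{(k)}=1+\#\{l\neq k:\omega_l\in S\},\qquad L_k=|u|\big\lceil (n^{(k)})^{1/|u|}\big\rceil .$$
The polynomials of degree at most $L_k$ form a space of dimension at least $n^{(k)}$. So there is a real polynomial $P_k$ of degree at most $L_k$ which vanishes at $z(\omega_l)$ for all $l\ne k$ with $\omega_l\in S$, and whose coefficients have $\ell_1$-norm one. We choose it as a measurable function of $(\omega_l)_{l\ne k}$.

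We have $\max_Z|P_k|\ge C^{-L_k}$. Indeed, the coefficients of $P_k$ in the tensor Chebyshev basis of $Z$ are at most $2^{|u|}\max_Z|P_k|$. There are at most $(L_k+1)^{|u|}$ of them, and each basis polynomial has a coefficient sequence of $\ell_1$-norm at most $C^{L_k}$.

By Theorem A.2, for $0<\varepsilon<1$ the set $\{z\in Z:|P_k(z)|<(\varepsilon/C)^{L_k}\}$ has measure at most $\varepsilon|Z|$. The point $\omega_k$ is independent of $P_k$ and $L_k$. Therefore
$$\mathbb P\Big(\exists k:\ \omega_k\in S,\ |P_k(z(\omega_k))|<(\varepsilon/C)^{L_k}\Big)\le CN\|\rho_u\|_\infty r^{q}\varepsilon\le\mathrm e^{-\Lambda}/r$$
for $\varepsilon=c\,\mathrm e^{-2\Lambda}r^{-q-1}$. We work outside this event.

For all $k$ with $\omega_k\in S$ we have $L_k=L:=|u|\lceil n^{1/|u|}\rceil$. The function
$$\ell_k(\omega)=P_k(z(\omega))/P_k(z(\omega_k))$$
equals one at $\omega_k$ and zero at the other points of $\Omega_u\cap S$. It is a trigonometric polynomial. As such, it is the symbol of a measure supported in $\{\|y\|_1\le L/r\}$ with total variation at most $\mathrm e^{CL(\Lambda+\log r)}$.

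*Step 2: damping.* The function $W(\omega)=\prod_{i\in u}\cos((\omega_i-\xi_i)/r)$ satisfies $W(\xi)=1$ and $|W|\le\cos\frac12<1$ on $S$. Let $m=\lceil C_3L(\Lambda+\log r)\rceil$ with a large constant $C_3\ge1$, and define $\nu_0$ by
$$\check\nu_0=W^m-\sum_{k:\ \omega_k\in S}W(\omega_k)^m\,\ell_k .$$
This symbol vanishes on $\Omega_u\cap S$. Since $n\le\mathrm e^\Lambda$, we can choose $C_3$ so that the sum is the symbol of a measure with total variation at most $\mathrm e^{-L}/(4r^2)$. In particular, $|\check\nu_0(\xi)-1|\le1/(4r^2)$.

By (4.1) and $x\le1+x^\beta$ for $x\ge 0$,
$$\int\mathrm e^{\langle\theta,y\rangle}\mathrm d|\nu_0|\le\prod_{i\in u}\cosh^m(\theta_i/r)+\frac{\mathrm e^{-L+L|\theta|/r}}{4r^2}\le\Big(1+\frac1{4r^2}\Big)\exp\Big(\frac{qm|\theta|^\beta}{r^\beta}\Big).$$
Moreover,
$$\frac{1+1/(4r^2)}{1-1/(4r^2)}\le\mathrm e^{1/r^2}\le\mathrm e^{qm/r^\beta}.$$
Hence $\nu=\nu_0/\check\nu_0(\xi)$ has cost at most $qm/r^\beta$, which is the asserted bound. ∎

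From now on let
$$\tau=c_0\Lambda^{-4},$$
where $c_0\in(0,1)$ is a small constant fixed in Proposition 4.3.

**Proposition 4.2.** *Let $v\neq\varnothing$ and $\xi\in\mathbb R^v$ with $D_{v,b\Lambda^6}(\xi)\le\Lambda^{-7q}$. With probability at least $1-C/\Lambda$, there is a filter $\nu$ of cost at most $\tau$ such that $\check\nu(\xi)=1$ and*
$$|\check\nu(\omega)|\le2\mathrm e^{-cb\Lambda^2}\qquad\text{for all }\omega\in\Omega_u,\ u\in U,\ u\supseteq v.\tag{4.2}$$
*For $b=\infty$ the right-hand side is zero.*

*Proof.* Fix $u\in U$ with $u\supseteq v$. The cube $B(\xi,1)$ contains a point of $\Omega_u$ with probability at most $\Lambda^{-7q}$. Apply Lemma 4.1 to all radii $r=2^j$ with $j\ge1$ and $2^{j\beta}\le b\Lambda^6$. The probabilities of failure add up to at most $\mathrm e^{-\Lambda}$.

Let $n_{u,j}$ be the number of points in the $j$-th shell. Jensen's inequality and the hypothesis give
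$$\mathbb E\,n_{u,j}^{1/|u|}\le\min\{\Lambda^{-7}2^{j\beta},\ N\}.$$
The sum of the cost bounds in Lemma 4.1 therefore has expectation at most
$$C\sum_{j\le5\Lambda}\Lambda^{-7}(\Lambda+j)+C\sum_{j>5\Lambda}N2^{-j}(\Lambda+j)\le C\Lambda^{-5}.$$
Convolve the filters of all non-empty shells and all such $u$. By Markov's inequality, with probability at least $1-C/\Lambda$ the result has cost at most $\tau/2$. Its symbol equals one at $\xi$ and vanishes at all points in question that lie in one of the cubes $B(\xi,2^j)$ considered. For $b=\infty$ we are done.

For $b<\infty$, the remaining points lie outside $B(\xi,r_*)$, where $r_*^\beta\ge b\Lambda^6/4$. Convolve in addition with the filter whose symbol is
$$\prod_{i=1}^d\operatorname{sinc}^m\big(\mathrm e\,(\omega_i-\xi_i)/r_*\big),\qquad\operatorname{sinc}x=\frac{\sin x}{x}.$$
This symbol equals one at $\xi$ and has modulus at most $\mathrm e^{-m}$ outside $B(\xi,r_*)$. The variation of the filter is the law of a sum of $m$ independent uniform vectors in $B(0,\mathrm e/r_*)$. By (4.1), its cost is at most $d\,\mathrm e^2m/r_*^\beta$. This is at most $\tau/2$ for $m=\lfloor c'b\Lambda^2\rfloor$ with a small constant $c'$. The symbol of the first factor is bounded by $\mathrm e^{\tau/2}\le2$, so (4.2) follows. ∎

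These filters use only short translations. Let $\nu$ have cost at most $\tau$. If $\beta=1$, letting $\theta$ tend to infinity along the coordinate axes shows that $\nu$ is supported in $B(0,\tau)$. If $\beta=2$, we average the cost inequality over $\theta=Y/(2\sqrt\tau)$ with a standard Gaussian vector $Y$. This gives $\int\mathrm e^{\|y\|_2^2/(8\tau)}\,\mathrm d|\nu|\le\mathrm e\,2^{d/2}$. In both cases it follows that
$$\int|y|\,\mathrm e^{|y|^2/(16\tau)}\,\mathrm d|\nu|(y)\le C\sqrt\tau ,\tag{4.3}$$
with $C$ independent of $c_0$.

### 4.2 Wave packets

Let $R_2=(R_0+R_1)/2$. Choose functions $\chi,\psi$ on $\mathbb R$, supported in $[-R_2,R_2]$, such that
$$\chi=1\ \text{and}\ \psi=0\ \text{on }[-R_0,R_0],\qquad\int\psi=1,\qquad\|\chi^{(j)}\|_\infty+\|\psi^{(j)}\|_\infty\le C^{j+1}(j!)^2\quad(j\ge0).$$
The usual bump functions built from $\mathrm e^{-1/x}$ have these properties. For $v\neq\varnothing$ and $\xi\in\mathbb R^v$ define
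$$\phi_{v,\xi}(x)=\prod_{i\in v}\Big(\chi(x_i)\mathrm e^{-\mathrm i\xi_ix_i}-\hat\chi(\xi_i)\psi(x_i)\Big)\prod_{i\notin v}\psi(x_i).\tag{4.4}$$

Each factor with $i\in v$ has integral zero. So $\phi_{v,\xi}$ annihilates every function which does not depend on some $x_i$ with $i\in v$. This applies to the constant feature, to the features in $\Omega_u$ with $u\not\supseteq v$, and to the terms $f_w$ with $w\not\supseteq v$. If $f$ is localized, then $\psi(x_i)f_w=0$ for $i\in w$, which also removes the terms with $w\supsetneq v$. Consequently
$$\int\phi_{v,\xi}f\,\mathrm dx=\hat f_v(\xi)\qquad\text{for localized }f\in\mathcal F.\tag{4.5}$$

Write $\phi_{v,\xi}=\sigma_\xi e_{-\xi}$. Integration by parts gives $|\xi_i|^j|\hat\chi(\xi_i)|\le C^{j+1}(j!)^2$. By the Leibniz rule, uniformly in $\xi$,
$$\|\partial^\alpha\sigma_\xi\|_\infty\le C^{j+1}(j!)^2\qquad\text{for all multi-indices }\alpha\text{ of order }j.\tag{4.6}$$

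To integrate over $\xi$ later, we need a majorant. Let $\gamma$ be the indicator function of $B(0,R_1)$ if $\beta=1$, and $\gamma(x)=\mathrm e^{-A\|x\|_2^2}$ if $\beta=2$. Then $\|g\gamma\|_{L_2}\le C\|g\|_\mu$. Put
$$\mathcal Sg(\xi)=\int_{\mathbb R^d}(1+|\xi-\omega|)^{-d-1}\,|\widehat{g\gamma}(\omega)|\,\mathrm d\omega .$$
The kernel has uniformly bounded integrals in $\omega\in\mathbb R^d$ and in $\xi\in\mathbb R^v$. The Cauchy–Schwarz inequality and Plancherel's theorem therefore give
$$\|\mathcal Sg\|_{L_2(\mathbb R^v)}\le C\|g\|_\mu .\tag{4.7}$$

Let $\sigma$ be smooth and supported in $B(y,R_2)$. If $\beta=1$, assume $|y|\le R_1-R_2$. Then
$$\Big|\int\sigma\,e_{-\xi}\,g\,\mathrm dx\Big|\le C\mathrm e^{C|y|^2}\|\sigma\|_{C^{d+1}}\,\mathcal Sg(\xi).\tag{4.8}$$
To see this, write $\sigma g=(\sigma/\gamma)(g\gamma)$, where $\sigma/\gamma$ means $\sigma$ if $\beta=1$. Integration by parts bounds the Fourier transform of $\sigma/\gamma$ at $\eta$ by $C\mathrm e^{C|y|^2}\|\sigma\|_{C^{d+1}}(1+|\eta|)^{-d-1}$. The convolution theorem then gives (4.8).

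**Proposition 4.3.** *Let $c_0$ be sufficiently small, and suppose that the filter of Proposition 4.2 exists for $v$ and $\xi$. Then every $g=\sum_{\omega\in\Omega}a_\omega e_\omega$ satisfies*
$$\Big|\int\phi_{v,\xi}\,g\,\mathrm dx\Big|\le CN^{-K}\mathcal Sg(\xi)+\mathrm e^{-b}\sum_{\omega\in\Omega}|a_\omega|\,\mathcal Se_\omega(\xi).\tag{4.9}$$

*Proof.* Let $Tg=\int g(\cdot+y)\,\mathrm d\nu(y)$, so that $Te_\omega=\check\nu(\omega)e_\omega$. With $J=\lceil K\Lambda\rceil$ we split
$$g=(I-T)^Jg+g_1,\qquad g_1=\sum_{\omega\in\Omega}a_\omega\big(1-(1-\check\nu(\omega))^J\big)e_\omega .$$

In $\int\phi_{v,\xi}g_1$, only frequencies from the sets $\Omega_u$ with $u\supseteq v$ contribute. For these, (4.2) gives
$$|1-(1-\check\nu(\omega))^J|\le3^J|\check\nu(\omega)|\le2\cdot3^J\mathrm e^{-cb\Lambda^2}.$$
Together with (4.6) and (4.8), this yields the second term in (4.9) for large $\Lambda$.

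For the other part, put $\tilde\nu=e_\xi\,\nu$. This measure has $\int\mathrm d\tilde\nu=\check\nu(\xi)=1$. For any smooth compactly supported $\sigma$, a change of variables shows
$$\int\sigma e_{-\xi}\,(I-T)g\,\mathrm dx=\int\!\!\int\big(\sigma(x)-\sigma(x-y)\big)e_{-\xi}(x)g(x)\,\mathrm dx\,\mathrm d\tilde\nu(y).$$
Let $\partial_y=\langle y,\nabla\rangle$. Then $\sigma(x)-\sigma(x-y)=\int_0^1(\partial_y\sigma)(x-ty)\,\mathrm dt$. Applying these two identities $J$ times, we obtain
$$\int\phi_{v,\xi}(I-T)^Jg\,\mathrm dx=\int\!\!\int_{[0,1]^J}\!\int(\partial_{y_1}\!\cdots\partial_{y_J}\sigma_\xi)\Big(x-\sum_jt_jy_j\Big)e_{-\xi}(x)g(x)\,\mathrm dx\,\mathrm dt\,\mathrm d\tilde\nu^{\otimes J}(y_1,\dots,y_J).$$

By (4.6), the $C^{d+1}$-norm of $\partial_{y_1}\cdots\partial_{y_J}\sigma_\xi$ is at most $(CJ^2)^J\prod_j|y_j|$. The shift satisfies $|\sum_jt_jy_j|^2\le J\sum_j|y_j|^2$. If $\beta=1$, it also has size at most $J\tau\le R_1-R_2$. Hence (4.8) applies. Since $CJ\le1/(16\tau)$ for large $\Lambda$, we can use (4.3) and get
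$$\Big|\int\phi_{v,\xi}(I-T)^Jg\,\mathrm dx\Big|\le C\Big(CJ^2\int|y|\mathrm e^{CJ|y|^2}\mathrm d|\nu|\Big)^J\mathcal Sg(\xi)\le C\big(CJ^2\sqrt\tau\big)^J\mathcal Sg(\xi).$$
These constants do not depend on $c_0$, and $J^2\sqrt\tau\le4K^2\sqrt{c_0}$. For small $c_0$, the right-hand side is at most $C\mathrm e^{-J}\mathcal Sg(\xi)\le CN^{-K}\mathcal Sg(\xi)$. ∎

*Proof of Theorem 2.4 (ii).* Let
$$X_v=\{\xi\in\mathbb R^v:D_{v,b\Lambda^6}(\xi)\le\Lambda^{-7q}\},\qquad\Theta=\operatorname{tail}_{b\Lambda^6}(f,\Lambda^{-7q}).$$
Let $X_v'$ be the random set of those $\xi\in X_v$ for which (4.9) holds for all coefficient vectors. Both sides of (4.9) are continuous in $\xi$ and in the frequencies, so this condition is jointly measurable.

By Propositions 4.2 and 4.3, each $\xi\in X_v$ belongs to $X_v'$ with probability at least $1-C/\Lambda$. Fubini's theorem gives
$$\mathbb E\sum_{v\ne\varnothing}\int_{X_v\setminus X_v'}|\hat f_v|^2\,\mathrm d\xi\le\frac C\Lambda\,\Theta^2 .$$
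By Markov's inequality, with probability at least $1-2C/\Lambda$ we have
$$\sum_{v\neq\varnothing}\int_{X_v'}|\hat f_v|^2\,\mathrm d\xi\ge\Theta^2/2.$$

Now let $g=\sum_\omega a_\omega e_\omega$ be arbitrary. For $\xi\in X_v'$, the relations (4.5), (4.8) and (4.9) imply
$$|\hat f_v(\xi)|\le C\,\mathcal S(f-g)(\xi)+CN^{-K}\mathcal Sg(\xi)+\mathrm e^{-b}\sum_{\omega\in\Omega}|a_\omega|\,\mathcal Se_\omega(\xi).$$
We take $L_2$-norms and use (4.7), $\|e_\omega\|_\mu=1$ and $\|g\|_\mu\le\|f-g\|_\mu+\|f\|_\mu$. This gives
$$\Theta\le C\big(\|f-g\|_\mu+\mathrm e^{-b}\|a\|_1+N^{-K}\|f\|_\mu\big).$$
The infimum over $a$ yields the assertion. ∎

**Remark 4.4.** Apart from $\|f\|_\mu\le C\|f\|_{\mathcal F}$, the assumptions on $f$ entered only through (4.5). Hence Theorem 2.4 (ii) holds for every $f\in L_2(\mathbb R^d,\mu)$, if $\hat f_v(\xi)$ is replaced by the windowed transform $\int\phi_{v,\xi}f\,\mathrm dx$ and $\|f\|_{\mathcal F}$ by $\|f\|_\mu$.

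## 5 Approximation rates

Assumption 2.1 remains in force. In Sections 5.1 to 5.3 we fix $U$ and the densities $\rho_u$, and take $n_u=n$ for all $u\in U$. Then $N\asymp n$ and $\Lambda\asymp\log n$. Constants may now depend on these data, on $f$ and on the exponents involved.

### 5.1 The convergence exponent of a function

Define
$$\alpha(f)=\sup\{\alpha\ge0:\ n^\alpha\mathcal E_\infty(f)\text{ is bounded in probability as }n\to\infty\}$$
and
$$w_v(\xi)=\max_{u\in U,\,u\supseteq v}\mathcal M_\infty\rho_u(\xi)\in[0,1].$$
As before, an empty maximum is zero. We use the convention $0\cdot\infty=0$.

**Corollary 5.1.** *For every localized $f\in\mathcal F$,*
$$\alpha(f)=\sup\Big\{\alpha\ge0:\ \sum_{v\neq\varnothing}\int_{\mathbb R^v}\frac{|\hat f_v(\xi)|^2}{w_v(\xi)^{2\alpha}}\,\mathrm d\xi<\infty\Big\}.$$

*Proof.* Put $\Theta(\lambda)^2=\sum_{v\neq\varnothing}\int_{\{w_v\le\lambda\}}|\hat f_v|^2$, so that $\operatorname{tail}_\infty(f,\lambda)=\Theta(\lambda/n)$. Let $\alpha>0$ and take $K\ge\max\{1,\alpha\}$.

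If the integrals are finite, then $\Theta(\lambda)\le C\lambda^\alpha$. Theorem 2.4 (i) gives $\mathcal E_\infty(f)\le C(\Lambda^{3q}/n)^\alpha$ with probability tending to one. Thus $\alpha(f)\ge\alpha$.

Conversely, let $n^\alpha\mathcal E_\infty(f)$ be bounded in probability. For large $n$, the event $\{\mathcal E_\infty(f)\le Cn^{-\alpha}\}$ and the event of Theorem 2.4 (ii) both have probability above $1/2$. They intersect, so $\Theta(\Lambda^{-7q}/n)\le Cn^{-\alpha}$. Since $\Theta$ is monotone, $\Theta(\lambda)\le C_{\alpha'}\lambda^{\alpha'}$ for every $\alpha'<\alpha$. Summing over the dyadic level sets of $w_v$ shows that the integrals are finite for every exponent below $\alpha$. ∎

These norms take the place of $\sup|\hat f|/\rho$. Up to an arbitrarily small change of $\alpha$, their finiteness is necessary and sufficient for the rate $n^{-\alpha}$.

### 5.2 The choice of the index set

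For $v\ne\varnothing$ let $q_U(v)=\min\{|u|:u\in U,\ u\supseteq v\}$. Let $s(f_v)$ be the supremum of all $s\ge0$ for which $f_v$ lies in the isotropic Sobolev space $H^s(\mathbb R^v)$.

**Corollary 5.2.** *Assume $\rho_u(\omega)\le C(1+|\omega|)^{-\beta|u|}$ for all $u\in U$, as is the case for Gaussian features. Let $f\in\mathcal F$ be localized, and let every $v\neq\varnothing$ with $f_v\neq0$ be contained in a set of $U$. Then*
$$\alpha(f)=\min_{v\ne\varnothing,\ f_v\ne0}\ \frac{s(f_v)}{\beta\,q_U(v)} .$$

*Proof.* For $1\le r\le|\xi|/2$ we have $\rho_u(B(\xi,r))\le Cr^{|u|}(1+|\xi|)^{-\beta|u|}$. For larger $r$ we use $\rho_u(B(\xi,r))\le1$. Conversely, for a fixed $r_0\ge1$ and all $\xi$, the cube $B(\xi,|\xi|+r_0)$ has mass at least $1/2$. Hence $\mathcal M_\infty\rho_u(\xi)\asymp(1+|\xi|)^{-\beta|u|}$, and so $w_v(\xi)\asymp(1+|\xi|)^{-\beta q_U(v)}$. Now apply Corollary 5.1. ∎

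For $q$-sparse features the exponent is $\min_v s(f_v)/(\beta q)$, even if the least smooth term is univariate. If $U$ contains every $v\ne\varnothing$ with $f_v\ne0$, the exponent becomes $\min_v s(f_v)/(\beta|v|)$, and no other index set does better. The gain, a factor of up to $q$ in the exponent, cannot be recovered by any method for selecting or pruning the coefficients. This agrees with the observation in [17] that ANOVA-boosting helps most when the terms have different orders.

In [17] the index set is finally made anti downward closed, which means that only its maximal sets are kept. Asymptotically, this step can be harmful.

**Example 5.3.** Let $d=3$ and take Gaussian features. Let $f=f_{\{1\}}+f_{\{1,2,3\}}$ be localized, with both terms non-zero, $s(f_{\{1\}})=1$ and $s(f_{\{1,2,3\}})\ge3$. The only anti downward closed index set covering both terms is $U=\{\{1,2,3\}\}$, and it gives $\alpha(f)=1/(3\beta)$. Keeping also the set $\{1\}$ doubles the number of features and gives $\alpha(f)=1/\beta$.

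### 5.3 Mixed smoothness and the size of the coefficients

We turn to the two families of feature densities used in [17]. Let $\rho_u(\omega)=\prod_{i\in u}\rho_1(\omega_i)$. Either $\rho_1(\omega)\asymp(1+|\omega|)^{-2t}$ with $1/2<t<\infty$, or $\rho_1$ is Gaussian, in which case we put $t=\infty$.

**Corollary 5.4.** *Let $v\ne\varnothing$ be contained in a set of $U$. Let $s>0$ and $b=n^\delta$ with $0<\delta\le\infty$. Then, as $n\to\infty$,*
$$\sup_{\|f_v\|_{H^s_{\rm mix}(\mathbb R^v)}\le1}\mathbb E\,\mathcal E_b(f_v)=n^{-s\kappa}(\log n)^{O(1)},\qquad\kappa=\max\Big\{\frac1{2t},\ \frac1\beta\min\Big\{\delta,\frac1{q_U(v)}\Big\}\Big\}.$$

*Proof.* Take $K>s\kappa+1$ and put $\pi(\xi)=\prod_{i\in v}(1+|\xi_i|)$.

For the upper bound let $b'=b/\Lambda^3$. If $t<\infty$, the radius $r=1$ gives $D_{v,b'}(\xi)\ge cn\,\pi(\xi)^{-2t}$. The radius $r=1+|\xi|$ gives $D_{v,b'}(\xi)\ge cn(1+|\xi|)^{-\beta q_U(v)}$ whenever $(1+|\xi|)^\beta\le b'$. Since $\pi(\xi)\ge1+|\xi|$, the inequality $D_{v,b'}(\xi)\le\Lambda^{3q}$ forces $\pi(\xi)\ge n^\kappa\Lambda^{-C}$. Now use Theorem 2.4 (i), together with $\mathcal E_b(f_v)\le C$ on the exceptional event.

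For the lower bound, fix $i\in v$ and a smooth function $\sigma\ge0$, $\sigma\ne0$, supported in $[-R_0,R_0]^v$. Put $R=n^\kappa\Lambda^{8q}$ and $f_v(x_v)=\sigma(x_v)\mathrm e^{\mathrm iRx_i}$. Then $\|f_v\|_{H^s_{\rm mix}}\le CR^s$.

Let $\xi\in\mathbb R^v$ be within distance one of the point with $i$-th coordinate $R$ and all other coordinates zero, and let $u\in U$ contain $v$.

- For $1\le r\le R/2$ and $t<\infty$, we have $n\rho_u(B(\xi,r))r^{-\beta|u|}\le CnR^{-2t}\le C\Lambda^{-8q}$. For Gaussian features the same bound holds, because $R$ is at least a power of $n$.
- For $r>R/2$ and $\delta\le1/q_U(v)$, we have $r^\beta>b\Lambda^6$. Such radii do not occur in $D_{v,b\Lambda^6}$.
- For $r>R/2$ and $\delta>1/q_U(v)$, we have $nr^{-\beta|u|}\le C\Lambda^{-8q}$.

Thus $D_{v,b\Lambda^6}(\xi)\le\Lambda^{-7q}$ for all these $\xi$, and $\operatorname{tail}_{b\Lambda^6}(f_v,\Lambda^{-7q})\ge c$. Theorem 2.4 (ii) gives $\mathbb E\,\mathcal E_b(f_v)\ge c$. Normalizing $f_v$ completes the proof. ∎

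Any exponent beyond $s/(2t)$ therefore requires a penalty weight as small as $\exp(-n^\delta)$ with $\delta>\beta/(2t)$. Even without a penalty, Gaussian features gain nothing from mixed smoothness in the worst case. Their exponent $s/(\beta q_U(v))$ is the same as for isotropic smoothness $s$.

### 5.4 A nearly optimal feature density

Let $U=\{[d]\}$ and let $f=f_{[d]}$ be localized. The feature density $\rho$ may now depend on $N$ and $f$. Denote by $\Sigma_M(f)$ the smallest value of $\|\hat f\|_{L_2(\mathbb R^d\setminus G)}$ over all unions $G$ of at most $M$ cells $k+[0,1]^d$ with $k\in\mathbb Z^d$.

**Corollary 5.5.** *Let $K\ge1$ and let $N$ be sufficiently large. The constants below are independent of $f$ and $\rho$.*

*(i) For every density with $\|\rho\|_\infty\le N$, with probability at least $1-C/\log N$,*
$$\Sigma_{N(\log N)^{8d}}(f)\le C\big(\mathcal E_\infty(f)+N^{-K}\|f\|_{L_2}\big).$$

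*(ii) Let $\rho$ be uniform on the $M=\lfloor N(\log N)^{-4d}\rfloor$ cells on which $\hat f$ has the largest $L_2$-norm. With probability at least $1-N^{-K}$,*
$$\mathcal E_\infty(f)\le\mathcal E_{\Lambda^3}(f)\le C\big(\Sigma_M(f)+N^{-K}\|f\|_{L_2}\big).$$

*Proof.* In both cases $\Lambda\le3\log N$.

For (i), every $\xi$ with $N\mathcal M_\infty\rho(\xi)>\lambda$ is the centre of a cube $B$ of radius $r\ge1$ with $\rho(B)>\lambda r^d/N$. By Vitali's covering lemma, there is a disjoint subfamily of these cubes whose fivefold dilates cover all such $\xi$. Its radii satisfy $\sum r^d\le N/\lambda$, so the dilates meet at most $CN/\lambda$ cells. Apply Theorem 2.4 (ii) with $\lambda=\Lambda^{-7d}$.

For (ii), on the chosen cells we have $N\mathcal M_1\rho\ge N/M>\Lambda^{3d}$. Apply Theorem 2.4 (i) with $b=1$. ∎

## Conclusion and outlook

Under Assumption 2.1, one deterministic quantity describes which localized functions independent random Fourier features can approximate: the maximal function of the feature density. The input distribution enters only through the constants and the exponent $\beta$. A penalty on the coefficients limits the admissible radii, and the ANOVA index set determines the dimension in which the cubes are taken.

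We have not optimized the powers of $\Lambda$ or tracked the dependence of the constants on $d$. The results are therefore asymptotic in the number of features. The inverse theorem applies to every estimator in the span of the features, whatever the number of data. It remains open how much of the approximation power at large radii survives when the coefficients must be computed from noisy samples in finite precision.

## A Known inequalities

**Theorem A.1** ($\varepsilon$-net theorem [5], with the Vapnik–Chervonenkis dimension from [7]). *There is an absolute constant $C$ with the following property. Let $V$ be a space of real polynomials of dimension at most $D$. Draw $n\ge CD$ independent points from a probability measure. With probability at least $1-\mathrm e^{-n/10}$, every set $\{P>0\}$ with $P\in V$ and measure greater than $1/2$ contains one of the points.*

This is the case $\varepsilon=1/2$ of the bound $2(2\mathrm en/D)^D2^{-\varepsilon n/2}$ for the probability of failure.

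**Theorem A.2** (Remez inequality [6]). *Let $Z\subset\mathbb R^k$ be a convex body and $E\subset Z$ a set of positive measure. Every real polynomial $P$ of degree at most $L$ satisfies*
$$\max_Z|P|\le\big(4k|Z|/|E|\big)^L\sup_E|P|.$$

**Theorem A.3** ([12, Lemma 1]). *There is an absolute constant $C$ with the following property. Let $H\ge1$, and let $\Phi$ be entire with $|\Phi(0)|\ge1$ and $|\Phi(z)|\le\mathrm e^H$ for $|z|\le4$. For every set $I\subset[0,1]$ of positive measure,*
$$\max_{[0,1]}|\Phi|\le(C/|I|)^{CH}\sup_I|\Phi|.$$
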